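# Undecidability of the Quantum Advantage for Classes of Teams with Binary Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deshpande and Kulkarni classified 256 classes of two-agent teams with binary observations, binary actions and a binary hidden state. Such a class benefits from entanglement under some prior exactly when its two cost matrices pose a coordination dilemma. We show that no effective classification exists once the action sets are arbitrary finite sets and the costs are integers. With the observations and the hidden state still binary, it is undecidable whether a class admits a quantum advantage, even among classes that admit a no-signalling advantage. The same holds for every larger fixed number of observations. We also give two explicit examples. A pair of $9\times9$ matrices with entries in $\{0,-1\}$ has, for binary observations, a no-signalling advantage but no quantum advantage under any prior. A family of integer matrices has a no-signalling advantage with binary observations, while the number of observations needed for its quantum advantage grows without bound.

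## I. Introduction

Entanglement can lower the optimal cost of a static team without any communication between its agents. A designer often knows the cost function well before the statistics of the observations. It is then natural to ask whether *some* prior makes entanglement useful for that cost.

Deshpande and Kulkarni [1] answered this for two agents with two observations and two actions each. The cost is given by two matrices with entries in $\{0,-1\}$, one for each value of a hidden bit. Up to symmetry, only two of the 256 resulting classes admit a quantum advantage. In both, the hidden bit decides whether the agents should match their actions, which [1] calls the *coordination dilemma*. Every other class is eliminated by showing that no-signalling strategies do not help. Thus quantum and no-signalling advantages occur in the same classes, and a finite test identifies them. The authors suggest that a similar picture may hold for more general problems.

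In this article we keep the two agents, the binary observations and the hidden bit, and enlarge the action sets. The agreement between the two advantages then fails, already for entries in $\{0,-1\}$. For integer entries, no algorithm decides whether a class admits a quantum advantage.

The closest earlier results concern a single instance, in which the prior is given. Ji, Natarajan, Vidick, Wright and Yuen [2] proved that the entangled value of a game cannot be approximated by any algorithm, and we reduce from their theorem. Hardness persists with questions of a sufficiently large constant length [3], and with binary answers and unboundedly many questions [4]. Games with a no-signalling advantage and no quantum advantage are also known, under a restricted family of priors [5].

Two obstacles separate these results from ours. First, each agent receives only one bit. We let the agents draw their own questions by measuring shared qubits, an idea due to Natarajan and Wright [6]. Šupić, Cavalcanti and Bowles [7] showed that many entangled pairs can be certified with a single common input. We use a version with a different measurement angle for each pair, which gives one linear test with computable error bounds.

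Second, a class without an advantage must have exactly equal classical and quantum optima under *every* prior. We achieve this by adding actions whose optimal cost is the value of a network flow problem. A flow decomposition then reduces all priors to finitely many cycles.

Section II sets up the enlarged superstructure and Section III states the results. Section IV treats the $9\times9$ example. Section V develops the flow argument, and Section VI completes the proof of undecidability. Two calculations are deferred to the Appendix.

## II. The Enlarged Superstructure

### A. Problem classes

Agents $A$ and $B$ observe $\xi_A\in\Xi_A$ and $\xi_B\in\Xi_B$, and choose actions from finite sets $\mathcal U_A$ and $\mathcal U_B$. A hidden state $\xi_W\in\{0,1\}$ selects one of two matrices $M,N$ indexed by $\mathcal U_A\times\mathcal U_B$:
$$\ell(u_A,u_B,0)=M(u_A,u_B),\qquad \ell(u_A,u_B,1)=N(u_A,u_B).$$

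**Definition II.1.** The class $\mathcal C_m(M,N)$ consists of all teams with this cost, with $|\Xi_A|=|\Xi_B|=m$, and with an arbitrary prior $\mathbb P$ on $(\xi_A,\xi_B,\xi_W)$.

The classes of [1] are those with $m=2$ and $M,N\in\{0,-1\}^{2\times2}$. There $N$ also carries a free factor $\chi\ge0$. We omit it, since it can be absorbed into the prior up to an overall scale.

### B. Strategies and advantages

A strategy is a conditional distribution $Q(u_A,u_B|x,y)$, with cost
$$J(Q)=\sum_{x,y,w}\mathbb P(x,y,w)\sum_{u_A,u_B}Q(u_A,u_B|x,y)\,\ell(u_A,u_B,w).$$
We use three sets of strategies, $\mathcal L\subset\mathcal Q\subset\mathcal{NS}$.

1. The local polytope $\mathcal L$ is the convex hull of the deterministic strategies.
2. A strategy in $\mathcal Q$ has the form $\langle\psi,(P^A_{u_A}(x)\otimes P^B_{u_B}(y))\psi\rangle$, for finite-dimensional projective measurements and a unit vector $\psi$. Mixed states are covered by purification.
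3. In $\mathcal{NS}$, the law of each agent's action depends only on that agent's observation.

Let $J^*_S$ be the infimum of $J$ over $S$. A class *admits a quantum advantage* if $J^*_{\mathcal Q}<J^*_{\mathcal L}$ for some prior. It *admits a no-signalling advantage* if $J^*_{\mathcal{NS}}<J^*_{\mathcal L}$ for some prior.

One prior recurs below. The *ring prior* of length $2L$ has observations $0,\dots,2L-1$, the even ones belonging to $A$ and the odd ones to $B$. It is uniform on the pairs $\{i,i+1\}$, with indices modulo $2L$. The state is $1$ on $\{2L-1,0\}$ and $0$ on the other pairs. For this prior we call $2L\cdot J$ the *total cost*.

We write $t^+=\max(t,0)$, and omit tensor factors equal to the identity.

## III. Main Results

**Theorem III.1.** *Fix $m\ge2$. There is an algorithm that turns a Turing machine into a pair of integer matrices $M,N$ such that*

1. *$\mathcal C_m(M,N)$ admits a no-signalling advantage;*
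2. *$\mathcal C_m(M,N)$ admits a quantum advantage if and only if the machine halts.*

The sizes and the entries of these matrices depend on the machine.

**Corollary III.2.** *For integer matrices and fixed $m\ge2$, admitting a no-signalling advantage is decidable, whereas admitting a quantum advantage is RE-complete. No computable function of $(M,N)$ bounds the dimension needed to exhibit a quantum advantage when one exists.*

*Proof.* For each vertex of $\mathcal{NS}$, the priors under which it beats every deterministic strategy are the solutions of a finite linear system. This decides the first property. In each fixed dimension, the existence of a prior and a quantum strategy with an advantage is a first-order statement over the reals, which is decidable by Tarski's theorem. Hence the second property is recursively enumerable, and a computable bound on the dimension would make it decidable. Now apply Theorem III.1. ∎

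The next two results are explicit and do not use [2]. The first departs from [1] only in the number of actions.

**Theorem III.3.** *There are $M,N\in\{0,-1\}^{9\times9}$ such that $\mathcal C_2(M,N)$ admits a no-signalling advantage and no quantum advantage.*

**Theorem III.4.** *For each $m\ge2$ there are integer matrices $M,N$ of order $3m+1$ such that $\mathcal C_2(M,N)$ admits a no-signalling advantage, $\mathcal C_m(M,N)$ admits no quantum advantage, and $\mathcal C_L(M,N)$ admits a quantum advantage for $L=2m^2(m+1)^2+4m$.*

## IV. A Coordination Dilemma without a Quantum Advantage

### A. The class

We describe $(M,N)$ by a single table. The symbol $0$ marks an entry where $M=-1$, and the symbol $1$ marks one where $N=-1$. All other entries of $M$ and $N$ vanish. The table is block diagonal and blank outside the four blocks
$$B_1=\begin{pmatrix}0&\cdot\\1&0\\\cdot&1\end{pmatrix},\quad B_2=B_1^\top,\quad B_3=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad B_4=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
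The agents gain one unit when the symbol at their pair of actions equals $\xi_W$. Up to relabelling, the first two rows of $B_1$ form the $\frac12$-CAC pair of [1], so the table contains a coordination dilemma.

Let $r_{xy}$ be the probability that the agents produce the symbol $x\oplus y$ on observations $x,y\in\{0,1\}$. We bound these probabilities using the following lemma, proved in Appendix A.

**Lemma IV.1.** *Let $P_0,P_2,P_4$ be projectors of one agent with $P_0P_4=0$, and let $P_1,P_3$ be projectors of the other. Then*
$$P_0P_1+P_1P_2+P_2P_3+P_3P_4\preceq\tfrac34(P_0+P_1+P_2+P_3+P_4).$$

**Proposition IV.2.** *Every quantum strategy satisfies $\sum_{x,y}r_{xy}\le3$.*

*Proof.* Define the *mass* of a block as the probability of choosing an action in it, summed over the two observations of each agent. The four masses add up to $4$. We show that each block contributes at most $\frac34$ of its mass to $\sum r_{xy}$.

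Let $B_1$ have rows $a_1,a_2,a_3$ and columns $b_1,b_2$. For $x\in\{0,1\}$ and $\bar x=1-x$, apply Lemma IV.1 to
$$P^A_{a_1}(x),\quad P^B_{b_1}(x),\quad P^A_{a_2}(\bar x),\quad P^B_{b_2}(\bar x),\quad P^A_{a_3}(x),$$
in this order. Over the two values of $x$, the left sides count every successful outcome in $B_1$ once. The right sides count every action of $B_1$ once under each observation. The block $B_2$ is treated in the same way with the agents exchanged.

In $B_3$, give each agent's first action the weights $(\alpha_0,\alpha_1)=(\frac34,0)$, and the second action the weights $(\frac14,\frac12)$. If the entry $(a,b)$ carries the symbol $w$, then $\alpha_w(a)+\alpha_w(b)\ge1$. Each observation lies in one pair with $x\oplus y=0$ and one with $x\oplus y=1$. Since $\alpha_0+\alpha_1=\frac34$, the bound follows. For $B_4$, exchange $\alpha_0$ and $\alpha_1$. ∎

### B. Proof of Theorem III.3

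Take uniform observations and $\xi_W=\xi_A\oplus\xi_B$. In the $5\times5$ table formed by $B_1$ and $B_2$, each symbol occupies four entries in distinct rows and columns. Complete each of these two sets of entries to a permutation. On $(x,y)$, choose a uniform entry of the permutation for the symbol $x\oplus y$. All marginals are uniform, so this strategy is no-signalling. It has $\sum r_{xy}=16/5>3$, which by Proposition IV.2 is an advantage.

Now take any prior. Call a map $\{0,1\}^2\to\{0,1\}$ a *pattern*. Deterministic strategies in $B_3$ produce every pattern whose $1$s form a product set, and those in $B_4$ produce the complementary patterns. Together they produce all patterns except $x\oplus y$ and $x\oplus y\oplus1$.

Let $\tau(x,y)$ maximise $\mathbb P(x,y,\cdot)$. The gain $-J$ of any strategy is at most $R=\sum_{x,y}\mathbb P(x,y,\tau(x,y))$. If $\tau$ is not one of the two exceptions, a deterministic strategy attains $R$.

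Otherwise, relabel the observations of $A$ so that $\tau=x\oplus y$. Put $d_{xy}=|\mathbb P(x,y,0)-\mathbb P(x,y,1)|$ and $d=\min d_{xy}$. Changing $\tau$ at a pair attaining $d$ gives a deterministic gain of $R-d$. A quantum strategy gains at most
$$R-\sum_{x,y}d_{xy}(1-r_{xy})\le R-d\Big(4-\sum_{x,y}r_{xy}\Big)\le R-d.$$
Hence no prior gives a quantum advantage. ∎

## V. Eliminating All Priors at Once

### A. Levelled classes

Fix $m\ge2$ and a penalty $K\ge1$. In a *levelled class*, each agent has the *levels* $0,\dots,2m-1$ as actions, together with finitely many *active* actions. For each state $w$, some pairs of active actions are declared *legal*. Every other pair involving an active action is *illegal* in that state. The costs are as follows.

1. Two levels cost $|u_A-u_B|$ in state $0$ and $(1+u_B-u_A)^+$ in state $1$.
2. A legal pair has a prescribed cost in $[0,1]$.
3. An illegal pair costs $K+2m$.

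The *surplus* of a pair in state $w$ is $0$ for two levels, its cost minus $w$ for a legal pair, and $K$ for an illegal pair.

Form a directed graph on the disjoint union of $\Xi_A$ and $\Xi_B$. For each $x\in\Xi_A$ and $y\in\Xi_B$, it has arcs $x\to y$ and $y\to x$ of state $0$, and an arc $y\to x$ of state $1$. A strategy gives each arc an expected cost and an expected surplus, computed from $Q(\cdot|x,y)$ and the state of the arc.

**Lemma V.1.** *Let $Q\in\mathcal{NS}$ be a strategy in a levelled class, with $m$ observations per agent. Suppose every simple directed cycle containing an arc of state $1$ has nonnegative total expected surplus. Then $J(Q)\ge J^*_{\mathcal L}$ under every prior.*

*Proof.* Give each arc $a$, with ends $x,y$ and state $w_a$, the capacity $c_a=\mathbb P(x,y,w_a)$. Duality for minimum-cost circulations [8] states that
$$\max_g\sum_a w_ag_a=\min_\pi\sum_a c_a\big(w_a+\pi(\mathrm{tail}\,a)-\pi(\mathrm{head}\,a)\big)^+.\tag{1}$$
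Here $g$ ranges over circulations with $0\le g_a\le c_a$, and $\pi$ over integer-valued functions on the vertices.

If $\pi$ skips an integer between its least and greatest values, lower all larger values by one. No term in (1) increases. So an optimal $\pi$ can be taken with values in $\{0,\dots,2m-1\}$. It is then a deterministic strategy whose cost is the right side of (1). The value of (1) is therefore at least $J^*_{\mathcal L}$.

Set $\phi(u)=u$ for a level and $\phi(u)=0$ for an active action. On an arc $v\to v'$ of state $w$, each of the three kinds of pairs satisfies
$$\text{cost}\ \ge\ w+\phi(u_v)-\phi(u_{v'})+\text{surplus}.\tag{2}$$
Take expectations and add around a simple cycle with $t\ge1$ arcs of state $1$. The terms in $\phi$ cancel because $Q$ is no-signalling, so the expected cost of the cycle is at least $t$. This also holds for $t=0$, since costs are nonnegative.

Take an optimal $g$, cancel opposite flows on arcs of state $0$, and decompose $g$ into simple cycles. Together the cycles use each triple $(x,y,w)$ with weight at most $\mathbb P(x,y,w)$. As costs are nonnegative, $J(Q)\ge\sum_aw_ag_a\ge J^*_{\mathcal L}$. ∎

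Inequality (2) also gives the following fact.

**Lemma V.2.** *Under a ring prior of any length, a deterministic strategy with total cost below $1$ plays a legal pair on every edge of the ring.*

*Proof.* An illegal pair costs more than $1$. If there is none, the actions are either all active or all levels. In the latter case, adding (2) around the ring gives a total cost of at least $1$. ∎

### B. Proof of Theorem III.4

Let $d=m+1$ and $K=m^2d^2$. The active actions form a copy of $\mathbb Z_d$, so each agent has $3m+1$ actions. A pair is legal in state $w$ if $u_A=u_B+w$ modulo $d$, and it then costs $0$.

No deterministic strategy is legal all the way around a ring. By Lemma V.2, the classical total cost under any ring prior is at least $1$. Choosing a uniform legal pair on each edge of the ring of length $4$ is no-signalling and costs $0$. This proves the first assertion.

For the second, take a quantum strategy with $m$ observations per agent, and a simple cycle with $t\ge1$ arcs of state $1$. The cycle has at most $2m$ arcs, and $t\le m$. Let $\varepsilon_a$ be the probability of an illegal pair on the arc $a$, and let $\varepsilon$ be the sum of these over the cycle.

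Put $\omega=e^{2\pi\mathrm i/d}$. For an observation $v$, let $O_v=\sum_{j\in\mathbb Z_d}\omega^jP_j(v)$, where $P_j(v)$ is the projector of the active action $j$. On an arc $a:v\to v'$ of state $w$,
$$\|(O_{v'}-\omega^wO_v)\psi\|\le2\sqrt{\varepsilon_a}.$$
Going around the cycle gives $|1-\omega^t|\,\|O_v\psi\|\le2\sqrt{2m\varepsilon}$. Since $|1-\omega^t|\ge4/d$, the action at $v$ is active with probability $\|O_v\psi\|^2\le md^2\varepsilon/2$. The surplus of the cycle is thus at least $K\varepsilon-t\,md^2\varepsilon/2\ge0$, and Lemma V.1 applies.

For the third assertion we use the chained measurements of Barrett, Kent and Pironio [9] on the ring of length $2L$. The agents share $d^{-1/2}\sum_{k=0}^{d-1}|k\rangle|k\rangle$. On observation $i$, the action $j$ corresponds to the vector
$$d^{-1/2}\sum_{k=0}^{d-1} e^{2\pi\mathrm i\,k(j+i/(2L))/d}\,|k\rangle,$$
conjugated for agent $B$. With $\theta=\pi/(2L)$, each edge is legal with probability
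$$\frac{\sin^2\theta}{d^2\sin^2(\theta/d)}\ge1-\frac{\theta^2}{3}.$$
As $L=2(K+2m)$, the total cost is at most $2L(K+2m)\theta^2/3=\pi^2/12<1$. ∎

### C. Embedding a Bell functional in a class

Let $n=2m$. A *ring functional* has *roles* $i\in\mathbb Z_n$, finite outcome sets $S_i$, and rational functions $f_i$ on $S_i\times S_{i+1}$. Even roles are observations of $A$ and odd roles are observations of $B$. Its value on a strategy is
$$F=\sum_i\mathbb E\,[f_i\mid\text{roles } i,i+1].$$
Write $F_{\mathcal L},F_{\mathcal Q},F_{\mathcal{NS}}$ for its three infima.

**Proposition V.3.** *Given a ring functional with $0\le f_i\le1$ and a rational $\mu\in(0,1]$, one can compute rational matrices $M,N$ with the following properties.*

1. *If $F_{\mathcal Q}<1\le F_{\mathcal L}$, then $\mathcal C_m(M,N)$ admits a quantum advantage. If $F_{\mathcal{NS}}<1\le F_{\mathcal L}$, it admits a no-signalling advantage.*
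2. *If $F_{\mathcal Q}\ge1+\mu$, then $\mathcal C_m(M,N)$ admits no quantum advantage.*

*Proof.* Take the levelled class with $K=6n^4/\mu$ in which an agent's active actions are the pairs $(i,s)$, where $i$ is one of its roles and $s\in S_i$. Roles $\{i,i+1\}$ are legal in state $0$ for $0\le i\le n-2$, and in state $1$ for $i=n-1$. Such a pair has the cost given by $f_i$.

1) Use the ring prior of length $n$. A strategy for $F$ gives a team strategy of the same type with total cost $F$.

Suppose a deterministic strategy is legal on every edge. It plays role $0$ on observation $0$ and role $n-1$ on observation $n-1$. Its role changes by one along each of the $n-1$ edges in between, so it plays role $i$ on observation $i$. Its total cost is then at least $F_{\mathcal L}\ge1$. By Lemma V.2, every other deterministic strategy also costs at least $1$.

2) We verify the hypothesis of Lemma V.1 for a quantum strategy. Take a simple cycle $v_0,\dots,v_{k-1}$ whose arc $v_{k-1}\to v_0$ has state $1$. Here $k\le n$. Let $\varepsilon$ be the sum, over its arcs, of the probabilities of illegal pairs.

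Consider the walk $v_{k-1},v_0,\dots,v_{k-1},v_0$. By no-signalling, there is a Markov chain of actions along this walk whose consecutive pairs have the laws given by $Q$. Outside an event of probability at most $2\varepsilon$, no pair is illegal. The actions are then all levels or all active.

If they are all active, the first visit to $v_0$ has role $0$, and the next arc of state $1$ must start from role $n-1$. At least $n-1$ arcs of state $0$ lie in between. This forces $k=n$, a single arc of state $1$ in the cycle, and role $i$ at every visit to $v_i$.

Consequently, on a cycle of any other shape, each arc carries a legal pair with probability at most $2\varepsilon$. Its surplus is at least $K\varepsilon-2n\varepsilon\ge0$.

In the remaining case, let $\Pi_i$ project onto the actions of role $i$ under observation $v_i$, and put $\psi_i=\Pi_i\Pi_{i+1}\psi$. The Markov chain shows that
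$$\|(\Pi_i-\Pi_{i+1})\psi\|^2\le2\varepsilon,\qquad\|\psi_i-\Pi_i\psi\|^2\le2\varepsilon.$$
Hence $\|\psi_i-\Pi_0\psi\|\le\zeta:=n\sqrt{2\varepsilon}$ for all $i$.

Define measurements for $F$ as follows. In role $i$, perform the measurement of $v_i$. Report $s$ if the action is $(i,s)$, and a fixed element of $S_i$ otherwise. Let $G_i$ be the operator representing $f_i$ for these measurements, with the identity subtracted when $i=n-1$. Then $\|G_i\|\le1$. Since $F\ge1+\mu$ on every state, $\sum_iG_i\succeq\mu\mathbf I$.

On the $i$th arc, the pairs with roles $i,i+1$ contribute $\langle\psi_i,G_i\psi_i\rangle$ to the surplus. Other legal pairs have probability at most $2\varepsilon$. With $q=\|\Pi_0\psi\|$, the surplus of the cycle is at least
$$K\varepsilon-2n\varepsilon+\mu q^2-n(2q\zeta+\zeta^2)\ \ge\ \Big(K-2n-\frac{2n^4}{\mu}-2n^3\Big)\varepsilon\ \ge\ 0.$$
The first inequality uses $\mu q^2-2nq\zeta\ge-n^2\zeta^2/\mu$. ∎

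## VI. Proof of Theorem III.1: Playing Any Game on One Bit

### A. A functional with four roles

We use the main theorem of [2] in the following form. From a Turing machine one can compute a finite two-player game whose entangled value is $1$ if the machine halts, and at most $\frac12$ otherwise. The entangled value is the supremum of the winning probability over finite-dimensional strategies.

Encode the questions as strings in $\{\pm1\}^r$ with $r\ge2$. Count every answer as winning on a pair of questions that is never asked.

We define a ring functional with four roles. Role $0$ outputs a string $z\in\{\pm1\}^r$ and an answer $a$. Role $1$ outputs a string $z'\in\{\pm1\}^r$ and an answer $b$. Roles $2$ and $3$ output only a string in $\{\pm1\}^r$. Let $Z_j,Z_j',X_j,X_j'$ denote the $j$th signs in roles $0,1,2,3$ respectively, and also the corresponding observables.

For $1\le j\le r$, put
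$$c_j=\frac{(j+1)^2-1}{(j+1)^2+1},\qquad s_j=\frac{2(j+1)}{(j+1)^2+1}.$$
These are positive rationals with $c_j^2+s_j^2=1$, and the ratios $c_j/s_j$ are distinct. Define
$$\Delta_j=2-c_j\langle Z_jZ_j'\rangle-s_j\langle X_jZ_j'\rangle-c_j\langle X_jX_j'\rangle+s_j\langle Z_jX_j'\rangle,$$
$$T=\sum_{j=1}^r\Delta_j+\Pr[(a,b)\text{ loses on }(z,z')].$$
Expanding the squares shows that every quantum strategy satisfies
$$2\Delta_j=\|(Z_j'-c_jZ_j-s_jX_j)\psi\|^2+\|(X_j'-c_jX_j+s_jZ_j)\psi\|^2.\tag{3}$$

**Proposition VI.1.** *There is a rational $\delta>0$, computable from $r$, such that*

1. *$T_{\mathcal{NS}}<0$ and $T_{\mathcal L}\ge3\delta$;*
2. *if the game has entangled value $1$, then $T_{\mathcal Q}=0$;*
3. *if the game has entangled value at most $\frac12$, then $T_{\mathcal Q}\ge3\delta$.*

*Proof.* 1) Use fixed answers and uniform strings. Make the strings opposite on roles $\{3,0\}$ and equal on the other three pairs. This is no-signalling and gives $\Delta_j=2-2(c_j+s_j)<0$. In particular $\Delta_1=\Delta_2=-\frac45$, so $T<0$.

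A deterministic strategy has $\Delta_1\ge2-2\max(c_1,s_1)=\frac25$, and its other terms are nonnegative by (3). We choose $\delta\le\frac2{15}$.

2) Share $r$ copies of $(|00\rangle+|11\rangle)/\sqrt2$. On the $j$th copy, measure
$$Z_j=\sigma_z,\quad X_j=\sigma_x,\quad Z_j'=c_j\sigma_z+s_j\sigma_x,\quad X_j'=c_j\sigma_x-s_j\sigma_z.$$
Then every $\Delta_j$ vanishes by (3). In roles $0$ and $1$, use the measured string as the question in a near-perfect strategy for the game, played on separate registers. The probability of losing can be made arbitrarily small. Also $T\ge0$ on $\mathcal Q$ by (3).

3) See Appendix B. ∎

### B. Completing the reduction

We first extend $T$ to a ring functional $\hat T$ with $n=2m$ roles. For $m=2$, take $\hat T=T$. Otherwise add roles $4,\dots,n-1$, each with outcomes in $\{\pm1\}^r$. For $3\le k\le n-2$, charge $\Lambda=nr^2/\delta$ when the strings in roles $k$ and $k+1$ differ. Move the term $\sum_js_jZ_jX_j'$ to the edge $\{n-1,0\}$, with role $n-1$ in place of role $3$.

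Suppose that, in a quantum strategy, the strings in roles $k$ and $k+1$ differ with probability $\varepsilon_k$. Their $j$th observables, applied to $\psi$, then differ in norm by at most $2\sqrt{\varepsilon_k}$. Evaluating $T$ on roles $0,\dots,3$, we obtain
$$\hat T\ge T+\sum_k(\Lambda\varepsilon_k-2r\sqrt{\varepsilon_k})\ge T-\frac{nr^2}{\Lambda}=T-\delta.$$
This applies to local strategies too. So $\hat T_{\mathcal L}\ge2\delta$ always, and $\hat T_{\mathcal Q}\ge2\delta$ if the machine does not halt.

The quantum strategy in Proposition VI.1 extends at no cost. In every new role, the agent measures $c_j\sigma_x-s_j\sigma_z$ on its own $j$th qubit. The no-signalling strategy also extends, with equal strings on the new charged edges and independent strings on non-adjacent roles. Thus $\hat T_{\mathcal{NS}}<0$ always, and $\hat T_{\mathcal Q}\le0$ if the machine halts.

Let $\hat f_i$ be the edge functions of $\hat T$. Choose a rational $\lambda\in(0,1]$ so small that
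$$f_i=\frac1n+\lambda\Big(\hat f_i-\frac\delta n\Big)$$
takes values in $[0,1]$. The resulting functional is $F=1+\lambda(\hat T-\delta)$, and it always has $F_{\mathcal{NS}}<1<F_{\mathcal L}$. If the machine halts, then $F_{\mathcal Q}<1$. Otherwise $F_{\mathcal Q}\ge1+\lambda\delta$.

Apply Proposition V.3 with $\mu=\lambda\delta$, and multiply $M$ and $N$ by a common denominator. This proves Theorem III.1. ∎

## VII. Conclusion

The classification in [1] depends on the restriction to binary actions. With nine actions, a class can contain a coordination dilemma and benefit from no-signalling strategies, yet gain nothing from entanglement under any prior on binary observations. With arbitrary finite action sets and integer costs, no computable property of the cost matrices characterises the quantum advantage, for any fixed number $m\ge2$ of observations.

Our reduction uses large penalties. We do not know whether the problem remains undecidable when all entries lie in $\{0,-1\}$.

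## Appendix

### A. Proof of Lemma IV.1

Let $S=P_1+P_3$ and $h(\sigma)=\frac14\min(3\sigma,3-\sigma)$. On $[0,2]$ we have $h\ge0$ and $h(\sigma)+(\sigma-\frac34)^+=\frac34\sigma$. We claim that
$$P_1,\ P_3\preceq\tfrac34\mathbf I+h(S).\tag{4}$$

By Jordan's lemma, $P_1$ and $P_3$ are simultaneously block diagonal, with irreducible blocks of size at most two. On a block of size one where either projector equals $1$, we have $S\in\{1,2\}$ and $h(S)\ge\frac14$. So (4) holds on blocks of size one.

On a block of size two, choose a basis in which the ranges of the projectors are spanned by $(\sqrt p,\pm\sqrt{1-p})$, with $p\le\frac12$. Then $S=\mathrm{diag}(2p,2-2p)$. For $D\succ0$, the inequality $vv^\dagger\preceq D$ is equivalent to $v^\dagger D^{-1}v\le1$. Hence (4) amounts to
$$\kappa(p)+\kappa(1-p)\le1,\qquad\kappa(p)=\frac{p}{\frac34+h(2p)}.$$
For $p\in[\frac38,1]$ we have $\kappa(p)=2p/(3-p)\le p$. This settles the case $p\ge\frac38$. For $p<\frac38$,
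$$\kappa(p)=\frac{4p}{3+6p}\le\frac{3p}{2+p}=1-\kappa(1-p).$$
This proves (4).

Since $P_0+P_4\preceq\mathbf I$, and operators of different agents commute,
$$P_0(P_1-\tfrac34\mathbf I)+P_4(P_3-\tfrac34\mathbf I)+P_2(S-\tfrac34\mathbf I)\preceq h(S)+(S-\tfrac34\mathbf I)^+=\tfrac34S.$$
Rearranging gives the lemma. ∎

### B. Proof of Proposition VI.1, part 3

Take a quantum strategy with $T\le\eta^2$. By (3), each $\Delta_j$ and the losing probability in $T$ lie in $[0,\eta^2]$.

Write $v\approx v'$ when $\|v-v'\|\le C\eta$ for a positive integer $C$ computable from $r$ alone. Each step below uses only the triangle inequality, with the number of terms, the coefficients and the operator norms bounded explicitly in terms of $r$. The constants can therefore be tracked by an algorithm.

*Step 1: moving operators between the agents.* By (3),
$$Z_j'\psi\approx(c_jZ_j+s_jX_j)\psi,\qquad X_j'\psi\approx(c_jX_j-s_jZ_j)\psi.\tag{5}$$
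Inverting this rotation gives
$$Z_j\psi\approx(c_jZ_j'-s_jX_j')\psi,\qquad X_j\psi\approx(c_jX_j'+s_jZ_j')\psi.\tag{6}$$
The two sets of relations are interchanged by exchanging the agents and the sign of each $s_j$.

Suppose $A_k\psi\approx B_k\psi$ for $k=1,2$, where the $A_k$ belong to one agent and the $B_k$ to the other. Then
$$B_1B_2\psi\approx B_1A_2\psi=A_2B_1\psi\approx A_2A_1\psi.\tag{7}$$
The same holds for longer products.

*Step 2: commutation relations.* Applying (5) and (7) to $(Z_j')^2=\mathbf I$ gives $\psi\approx\psi+c_js_j(Z_jX_j+X_jZ_j)\psi$. Hence
$$(Z_jX_j+X_jZ_j)\psi\approx0.\tag{8}$$

Let $i\ne j$. Observables of the same role commute exactly. Applying (5) and (7) to $[Z_i',Z_j']=0$ and $[X_i',X_j']=0$ therefore gives
$$\big(c_is_j[Z_i,X_j]+s_ic_j[X_i,Z_j]\big)\psi\approx0,$$
$$\big(s_ic_j[Z_i,X_j]+c_is_j[X_i,Z_j]\big)\psi\approx0.$$
The determinant $(c_is_j)^2-(s_ic_j)^2$ is nonzero, because the ratios $c_j/s_j$ are positive and distinct. Thus
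$$[Z_i,X_j]\psi\approx0\qquad(i\ne j).\tag{9}$$

Let $E$ be one of the operators in (8) or (9), and let $W$ be a product of distinct $Z_k$. By (6) and (7), $W\psi\approx W'\psi$ for an operator $W'$ of agent $B$ with norm at most $2^r$. Hence $EW\psi\approx W'E\psi\approx0$.

*Step 3: changing the question.* Put $P_z=\prod_j\frac12(\mathbf I+z_jZ_j)$, define $P'_{z'}$ likewise, and let $\psi_{z,z'}=P_zP'_{z'}\psi$. Write $z^j$ for $z$ with its $j$th sign reversed.

Step 2 lets us move $X_j$ through the factors of $P_z$ one at a time, which gives $X_jP_z\psi\approx P_{z^j}X_j\psi$. By (5), $X_j\psi\approx s_j^{-1}(Z_j'-c_jZ_j)\psi$. Therefore
$$X_j\psi_{z,z'}\approx P_{z^j}P'_{z'}X_j\psi\approx\frac{z_j'+c_jz_j}{s_j}\,\psi_{z^j,z'}.$$
By symmetry, $X_j'$ reverses the $j$th sign of $z'$ in the same way.

Choose $(y,y')$ with $\|\psi_{y,y'}\|\ge2^{-r}$. Define the unitaries
$$U_z=\prod_{j:z_j\ne y_j}X_j,\qquad U'_{z'}=\prod_{j:z'_j\ne y'_j}X_j'.$$
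Reversing one sign at a time, we obtain for all $z,z'$
$$U_zU'_{z'}\psi_{y,y'}\approx\beta_{z,z'}\,\psi_{z,z'},\qquad|\beta_{z,z'}|\le\prod_j(2/s_j)^2.\tag{10}$$

*Step 4: a strategy for the game.* The players share the normalised vector $\psi_{y,y'}$. On question $z$, the first player applies $U_z$, performs the measurement of role $0$, and reports its answer $a$. The second player does the same with $U'_{z'}$ and role $1$.

Fix $(z,z')$, and let $\Gamma$ project onto the outcomes whose answers $(a,b)$ lose on this pair. Then $\|\Gamma\psi_{z,z'}\|^2$ is one summand of the losing probability in $T$, so it is at most $\eta^2$. By (10), the new strategy loses on $(z,z')$ with probability
$$\frac{\|\Gamma U_zU'_{z'}\psi_{y,y'}\|^2}{\|\psi_{y,y'}\|^2}\le C^2\eta^2,$$
with $C$ computable from $r$.

For $\eta=1/(2C)$, this strategy wins with probability at least $\frac34$ on every pair of questions. If the entangled value is at most $\frac12$, no such strategy exists, and so $T_{\mathcal Q}\ge1/(4C^2)$. The choice $\delta=1/(12C^2)$ satisfies all parts of the proposition. ∎
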